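\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Sharp smoothness thresholds for the kernel normality statistic in a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum mean discrepancy between a sample in a Hilbert space and the normal distribution fitted to it. Makigusa and Naito derived its limit distributions under the null hypothesis, under contamination of order $n^{-1/2}$ and under a fixed alternative. Their differentiability assumption fails for the Gaussian kernel in infinite dimension. For bounded kernels and finite fourth moments, we prove the three limit theorems when, respectively, the feature map, its first derivative and its second derivative is bounded and Lipschitz. In infinite dimension each condition is sharp: for every weaker modulus of continuity, there are a characteristic kernel and a distribution for which the normalized statistic diverges along a subsequence. The third threshold also limits every other estimator. For the worst kernel with a feature map of H\"older smoothness $s\in[2,3]$, the minimax error in estimating the squared discrepancy over distributions on a ball has exact order $n^{-(s-2)/2}$, and the plug-in statistic attains it.
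\end{abstract}

\section{Introduction}

Given independent observations $Y_1,\dots,Y_n$ from a distribution $P$, a normality test decides whether $P$ equals the normal distribution $N_0=N(m_0,\Sigma_0)$ with the same mean and covariance. Many tests compare the empirical distribution $\hP$ with the fitted normal distribution $\hN$. In a Euclidean space they include those of Epps and Pulley \cite{EP} and Baringhaus and Henze \cite{BH}, whose behavior under fixed alternatives is treated in \cite{BEH}. Kernel tests for general families with a finite-dimensional parameter are studied in \cite{Key}.

For data in a Hilbert space, Kellner and Celisse \cite{KC} proposed the maximum mean discrepancy (MMD) $\hD$ between $\hP$ and $\hN$. It estimates the MMD $\Delta$ between $P$ and $N_0$. Makigusa and Naito \cite{MN} obtained the limit distributions of $\hD^2$ under a fixed alternative, under local alternatives and under the null hypothesis. Henze and Jim\'enez-Gamero \cite{HJ} treated the null hypothesis and fixed alternatives for kernels that are characteristic functionals of weight measures satisfying a moment condition.

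The theorems of \cite{MN} assume that the kernel embedding of $N(m,\Sigma)$ is twice continuously differentiable in $(m,\Sigma)$, with the Hilbert--Schmidt norm on $\Sigma$. This leaves open which kernels are covered, and in infinite dimension the Gaussian kernel is not (Proposition \ref{P1}). Our aim is to determine how far the three theorems extend in terms of the smoothness of the feature map $\Phi(x)=k(\cdot,x)$. For bounded kernels and finite fourth moments, the answers are all different.

\begin{center}
\begin{tabular}{lll}
\hline
Sampling & Conclusion & Bounded and Lipschitz\\
\hline
Fixed alternative & $\sqrt n(\hD^2-\Delta^2)$ has a normal limit & $D^2\Phi$\\
Local alternatives & $n\hD^2$ has a noncentral weighted $\chi^2$ limit & $D\Phi$\\
Null hypothesis & $n\hD^2$ has a weighted $\chi^2$ limit & $\Phi$\\
\hline
\end{tabular}
\end{center}

Theorem \ref{T1} shows that these conditions suffice. Theorem \ref{T2} shows that, in infinite dimension, each row fails for some characteristic kernel if ``Lipschitz'' is replaced by any weaker modulus of continuity. Theorem \ref{T3} shows that the condition in the first row is needed for uniform $\sqrt n$-consistency of any estimator of $\Delta^2$. If $D^2\Phi$ has modulus $\omega$, then in infinite dimension the minimax error over distributions on a ball is of order $\omega(n^{-1/2})$ for the worst such kernel, and $\hD^2$ attains this order.

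This differs from the two-sample MMD. For a bounded kernel that quantity is always estimable at rate $n^{-1/2}$, and this rate is minimax under mild conditions \cite{TSS,CKS}. Functionals of a covariance operator are studied by Koltchinskii \cite{Kol}, who imposes smoothness on the functional itself and gives bounds in terms of the effective rank.

The closest precedent for Theorem \ref{T3} is the work of Jiao, Venkat, Han and Weissman \cite{JVHW} on the power sum $\sum_i p_i^{\alpha}$ of a discrete distribution. For $1<\alpha<3/2$ and unrestricted alphabets, its minimax error has order $(n\log n)^{1-\alpha}$, while the plug-in error has order $n^{1-\alpha}$. If $P$ gives mass $p_i/2$ to each of the basis vectors $\pm e_i$, then $\int\sum_i|x_i|^s\,dN_0$ is a multiple of the power sum with $\alpha=s/2$. Their result therefore already points to the threshold $s=3$. Our lower bound has no logarithm, and it requires a non-additive construction, for which we use secret sharing by linear codes \cite{Sha,Mas}. The examples also use the contrast between sparse sums and spread-out Gaussian vectors, an idea familiar from slow convergence in the infinite-dimensional central limit theorem; see \cite{PR}.

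Section \ref{s2} fixes the setting, and Section \ref{s3} states the three theorems. Section \ref{s4} applies them to the Gaussian kernel and gives a counterexample with a product Mat\'ern kernel. Section \ref{s5} concludes, and Section \ref{s6} contains the proofs.

\section{Setting and the MMD test}\label{s2}

Let $\cH$ be a real separable Hilbert space, and let $k$ be a bounded continuous positive definite kernel on $\cH$ with reproducing kernel Hilbert space $H(k)$. Put $\Phi(x)=k(\cdot,x)$ and $\mu(P)=\int\Phi\,dP$. Let
\[
\widehat m=\frac1n\sum_{i=1}^nY_i,\qquad
\widehat\Sigma=\frac1n\sum_{i=1}^n(Y_i-\widehat m)^{\otimes2},\qquad
\hN=N(\widehat m,\widehat\Sigma),
\]
\[
\Delta^2=\Delta^2(P)=\|\mu(P)-\mu(N_0)\|^2,\qquad
\hD^2=\|\mu(\hP)-\mu(\hN)\|^2 .
\]
The MMD test rejects normality when $n\hD^2$ is large.

Throughout, $Q$ is a distribution with mean $m_0$, covariance $\Sigma_0$ and $\int\|x\|^4dQ<\infty$. As in \cite{MN}, the sample is drawn in one of three ways:
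\[
(\mathrm S_2)\ \ P=Q,\qquad
(\mathrm S_1)\ \ P=(1-n^{-1/2})N_0+n^{-1/2}Q,\qquad
(\mathrm S_0)\ \ P=N_0 .
\]

\section{Asymptotics}\label{s3}

\subsection{Preliminaries}

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing. The choice $\omega\equiv1$ is allowed. Every modulus satisfies
\begin{equation}\label{mod}
\min(1,\lambda)\,\omega(t)\le\omega(\lambda t)\le\max(1,\lambda)\,\omega(t),\qquad\lambda,t>0 .
\end{equation}
For $j\in\{0,1,2\}$, let $C^{j,\omega}$ be the Banach space of $j$ times continuously Fr\'echet differentiable maps $F$, from $\cH$ to a given Hilbert space, such that
\[
\|F\|_{j,\omega}=\max\Big\{\max_{0\le p\le j}\sup_x\|D^pF(x)\|,\ \sup_{x\ne y}\frac{\|D^jF(x)-D^jF(y)\|}{\omega(\|x-y\|)}\Big\}<\infty .
\]
When $\omega(t)=\min(t,1)$ we write $C^{j,\Lip}$. A kernel is \emph{of class} $C^{j,\omega}$ if $\Phi\in C^{j,\omega}$. Any feature map of $k$ may be used to check this, since the closed spans of any two are isometric.

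Fix $\sigma>0$ and let $k_\sigma(x,y)=\exp(-\sigma\|x-y\|^2)$. This kernel is characteristic on $\cH$, that is, its embedding $\mu$ is injective \cite{WD,ZGD}. By Proposition \ref{P1} it belongs to all our classes. Hence, for real $h\in C^{j,\omega}$, the kernel
\begin{equation}\label{kh}
k(x,y)=k_\sigma(x,y)+h(x)h(y)
\end{equation}
is characteristic and of class $C^{j,\omega}$.

Let $L$ be the orthogonal projection of $\Phi$, in $L^2(N_0;H(k))$, onto the sum of the first and second Wiener chaoses. Put
\[
f=\Phi-\mu(N_0)-L,\qquad\eta=\mu(Q)-\mu(N_0).
\]
For kernels of class $C^{1,\Lip}$, Lemma \ref{L2} shows that $L$ is a continuous quadratic polynomial on the support of $N_0$. We use this version, for which $\int f\,dQ=\eta$. When the assumption of \cite{MN} holds, $f$ is the function denoted by $f$ there (Section \ref{pL2}). Let $\mathbb G$ be a centered Gaussian element of $H(k)$ with the same covariance as $f(G)$, where $G\sim N_0$.

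\subsection{Asymptotic distributions}

\begin{Thm}\label{T1}
Let $j\in\{0,1,2\}$ and let $k$ be of class $C^{j,\Lip}$. Under $(\mathrm S_j)$,
\begin{equation}\label{lin}
\mu(\hN)=\mu(N_0)+\frac1n\sum_{i=1}^nL(Y_i)+o_p(n^{-1/2}).
\end{equation}
Consequently, as $n\to\infty$,
\begin{align*}
\sqrt n(\hD^2-\Delta^2)&\xrightarrow{\mathcal D}N\big(0,\,4\Var\ip{f(Y_1),\eta}\big)&&\text{if }j=2,\\
n\hD^2&\xrightarrow{\mathcal D}\|\mathbb G+\eta\|^2&&\text{if }j=1,\\
n\hD^2&\xrightarrow{\mathcal D}\|\mathbb G\|^2&&\text{if }j=0.
\end{align*}
\end{Thm}

Expanding the last two limits in the eigenvectors of the covariance of $\mathbb G$ gives the weighted chi-squared series of \cite{MN}.

\subsection{Sharpness of the three conditions}

\begin{Thm}\label{T2}
Let $\cH$ be infinite-dimensional, let $j\in\{0,1,2\}$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. There are a kernel \eqref{kh} of class $C^{j,\omega}$ and a boundedly supported $Q$ such that, under $(\mathrm S_j)$ and along a subsequence of sample sizes,
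\[
\sqrt n\,|\hD^2-\Delta^2|\to\infty\quad(j=2),\qquad n\hD^2\to\infty\quad(j=0,1)
\]
in probability. Neither the kernel nor $Q$ depends on $n$.
\end{Thm}

Since $\omega(t)/t$ is monotone, the two theorems decide every class.

\begin{Cor}
Let $\cH$ be infinite-dimensional. The limit theorem for $(\mathrm S_j)$ holds for all characteristic kernels of class $C^{j,\omega}$ and all $Q$ if and only if $\omega(t)=O(t)$ as $t\to0$.
\end{Cor}

\begin{Rem}
Take the example for $j=0$ and any critical values that are bounded in probability. Along the subsequence, the test rejects a true null hypothesis with probability tending to one. Since $\E\|\mathbb G\|^2\le\sup_xk(x,x)$ for every $N_0$, this covers the quantiles of $\|\mathbb G\|^2$ with true or estimated parameters. It also covers any scaled chi-squared approximation with the same mean.
\end{Rem}

\subsection{Minimax estimation of the discrepancy}

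Let $\mathcal P$ be the set of all distributions on $\{x\in\cH:\|x\|\le2\}$.

\begin{Thm}\label{T3}
Let $\omega$ be any modulus.

(a) For every kernel of class $C^{2,\omega}$ and every $n\ge1$,
\[
\sup_{P\in\mathcal P}\E\,|\hD^2-\Delta^2(P)|\le C\,\omega(n^{-1/2}),
\]
where $C$ depends only on $\|\Phi\|_{2,\omega}$.

(b) If $\cH$ is infinite-dimensional, there is a kernel \eqref{kh} of class $C^{2,\omega}$ such that, for every $n\ge1$ and every estimator $\widehat\theta=\widehat\theta(Y_1,\dots,Y_n)$,
\[
\sup_{P\in\mathcal P}\mathbb P\Big(|\widehat\theta-\Delta^2(P)|\ge\tfrac12\,\omega(n^{-1/2})\Big)\ge\frac12 .
\]
For each $n$, the supremum may be restricted to distributions on a known subspace of dimension less than $400n$.
\end{Thm}

For H\"older smoothness $s\in[2,3]$, that is, $\omega(t)=\min(t,1)^{s-2}$, the rate is $n^{-(s-2)/2}$. At $s=2$ we obtain a characteristic kernel whose feature map has two bounded continuous derivatives and for which $\Delta^2$ has no uniformly consistent estimator on $\mathcal P$.

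\section{Practical aspects}\label{s4}

\subsection{The Gaussian kernel}

\begin{Prop}\label{P1}
The feature map of $k_\sigma$ has bounded derivatives of every order. If $\cH$ is infinite-dimensional, the map $\Sigma\mapsto\mu(N(m_0,\Sigma))$ for this kernel is discontinuous in the Hilbert--Schmidt norm at every covariance operator.
\end{Prop}

Thus, in infinite dimension, the Gaussian kernel violates the assumption of \cite{MN}. Theorem \ref{T1} shows that all three conclusions are nevertheless true for it.

\subsection{Product Mat\'ern kernels}

The kernels in Theorem \ref{T2} are built for the purpose, but the gap between the null and local theorems also appears for a standard family. Let $\kappa_\nu$ be the Mat\'ern correlation function of order $\nu$, scaled to be the characteristic function of Student's $t$ distribution with $2\nu$ degrees of freedom.

\begin{Prop}\label{P2}
Let $\cH=\ell^2$, $1<\nu<3/2$ and $k(x,y)=\prod_{i\ge1}\kappa_\nu(x_i-y_i)$. This kernel is characteristic and of class $C^{0,\Lip}$, so the null limit theorem holds. Let $Q$ give mass $p_i/2$ to each of $\pm e_i$, where $p_i\propto1/(i\log^2(i+1))$. Then there is $c>0$ such that, under $(\mathrm S_1)$,
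\[
\mathbb P\big(n\hD^2\ge c\,n^{3/2-\nu}/\log n\big)\to1 .
\]
\end{Prop}

\section{Conclusion}\label{s5}

Over smoothness classes of bounded kernels on an infinite-dimensional Hilbert space, the null, local and nonnull limit theorems need exactly one, two and three orders of smoothness of the feature map. Between orders two and three, $\hD^2$ still estimates $\Delta^2$ at the best possible worst-case rate.

These are statements about classes of kernels. They do not decide the behavior of an individual rough kernel, such as the radial Laplace kernel. Also, Theorem \ref{T3} concerns estimation. We have not determined the smallest $\Delta$ at which some test can detect non-normality.

\section{Proof}\label{s6}

\subsection{Notation and lemmas}

We write $M$ for the norm of $\Phi$ in the class under consideration, and $\Var X=\E\|X-\E X\|^2$. Let $g_1,\dots,g_n$ be independent standard normal variables, independent of everything else, with average $\bar g$. Let $\E^*$ denote expectation over these variables alone. Put
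\[
a_i=\frac1n+\frac{g_i-\bar g}{\sqrt n},\qquad
w_i=\frac1n+\frac{g_i}{\sqrt n},\qquad
T(Y)=\E^*\Phi\Big(\sum_iw_iY_i\Big).
\]
Given the data, $\sum_ia_iY_i$ has law $\hN$ and $\sum_iw_iY_i$ has law $N(\widehat m,\widehat\Sigma+\widehat m^{\otimes2})$. If $D\Phi$ is $M$-Lipschitz, Taylor's formula therefore gives
\begin{equation}\label{TN}
\|T(Y)-\mu(\hN)\|\le\tfrac12M\|\widehat m\|^2 .
\end{equation}

In Lemmas \ref{L1} and \ref{L2} and in the proofs of Theorems \ref{T1} and \ref{T3}(a), we assume that $m_0=0$ and that $\Sigma_0$ is injective. This loses nothing: translate $\Phi$ and restrict it to the closure of the range of $\Sigma_0$, which carries $N_0$, $Q$ and $\hN$. The right side of \eqref{TN} then has expectation $M\tr\Sigma_0/(2n)$. For $\rho\ge0$ put $\Phi_\rho(x)=\E\Phi(x+\rho G)$, where $G\sim N_0$. This averaging does not increase $\|\cdot\|_{j,\omega}$.

We use the following standard facts; see \cite{Bog,Jan} for the Gaussian ones and \cite{ES} for (F4).
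\begin{itemize}
\item[(F1)] A family of random elements $\xi$ with $\E\xi^{\otimes2}\le2\Sigma_0$ is tight.
\item[(F2)] Gaussian measures converge weakly if their means converge and their covariances converge in trace norm. For a sample from a fixed $P$, the strong law for trace-class operators thus gives $\hN\Rightarrow N_0$ almost surely.
\item[(F3)] Let $G_1,\dots,G_n$ be independent with law $N_0$, and write $u\cdot G=\sum_iu_iG_i$. For unit vectors $u,u'$ and $F,F'\in L^2(N_0;H(k))$ with chaos components $F^{(q)},F'^{(q)}$,
\[
\E\ip{F(u\cdot G),F'(u'\cdot G)}=\sum_{q\ge0}\ip{u,u'}^q\ip{F^{(q)},F'^{(q)}}_{L^2}.
\]
\item[(F4)] If $R$ is a function of independent variables and $R_i$ does not depend on the $i$th of them, then $\Var R\le\sum_i\E\|R-R_i\|^2$.
\end{itemize}
Suppose that the unit vector $u$ and the function $F_g$ depend on $g=(g_i)$, and let $u'$ be an independent copy of $u$. Then (F3) and the Cauchy--Schwarz inequality give
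\begin{equation}\label{meh}
\Var\big(\E^*F_g(u\cdot G)\big)\le\big(\E\ip{u,u'}^2\big)^{1/2}\,\E\|F_g\|_{L^2}^2 .
\end{equation}

The first lemma uses Gaussian smoothing along Cameron--Martin directions, as in Gross \cite{Gro}.

\begin{lemm}\label{L1}
Let $\Phi\in C^{j,\Lip}$ and $\rho>0$. Then $D^j\Phi_\rho$ has directional derivatives, which form a $(j+1)$-linear map $D^{j+1}\Phi_\rho(x)$ of norm at most $M$. The value $D^{j+1}\Phi_\rho(x)[v_1,\dots,v_{j+1}]$ is jointly continuous in $(\rho,x,v_1,\dots,v_{j+1})$.

Moreover, let $(\rho_n,V_n,\xi_n)$ be tight in $(0,\infty)\times\cH^2$, with $\sup_n\E\|\xi_n\|^4<\infty$, and let $\varepsilon_n\downarrow0$. Then
\begin{equation}\label{tay}
\E\Big\|\Phi_{\rho_n}(V_n+\varepsilon_n\xi_n)-\sum_{p=0}^{j+1}\frac{\varepsilon_n^p}{p!}D^p\Phi_{\rho_n}(V_n)[\xi_n,\dots,\xi_n]\Big\|=o(\varepsilon_n^{j+1}).
\end{equation}
\end{lemm}

\begin{lemm}\label{L2}
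Let $\Phi\in C^{1,\Lip}$, $A=D\Phi_1(0)$ and $B=D^2\Phi_1(0)$. Then
\[
L(x)=Ax+\tfrac12\big(B[x,x]-\E B[G,G]\big),\qquad\int B[x,x]\,dQ=\E B[G,G].
\]
In particular $\int L\,dQ=0$ and $\int\|L\|^2dQ<\infty$.
\end{lemm}

For the examples, fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1/20,1/20]$ and vanishes outside $(-1/10,1/10)$.

\begin{lemm}\label{L3}
(a) Let $b\ge1$, and let $\zeta_1,\dots,\zeta_d$ be smooth real functions whose derivatives of orders $0$ to $3$ are bounded by $C_0$. On $\R^d$ put $q(x)=b^{-1}\sum_i\zeta_i(\sqrt b\,x_i)^2$ and $F=\chi(q)$. Then
\[
\|D^pF\|\le C\quad(p\le2),\qquad\|D^3F\|\le C\sqrt b,
\]
where $C$ depends only on $C_0$ and $\chi$.

(b) If a smooth function $F$ satisfies $\|D^pF\|\le C$ for $p\le j$ and $\|D^{j+1}F\|\le C/\tau$, then $\|\omega(\tau)F\|_{j,\omega}\le2C$.
\end{lemm}

For a bounded real function $h$, put
\[
\widehat\delta(h)=\int h\,d(\hN-\hP),\qquad\delta(h)=\int h\,d(N_0-Q).
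\]
Let the subscript $\sigma$ indicate the kernel $k_\sigma$. For the kernel \eqref{kh},
\begin{equation}\label{split}
\hD^2=\hD_\sigma^2+\widehat\delta(h)^2,\qquad\Delta^2(Q)=\Delta_\sigma^2(Q)+\delta(h)^2 .
\end{equation}
Define $R_0(h)=R_1(h)=\widehat\delta(h)$ and $R_2(h)=\widehat\delta(h)-\delta(h)$. Each $R_j$ is linear in $h$.

\begin{lemm}\label{L4}
Let $j$ and $\omega$ be as in Theorem \ref{T2}. Let $Q^{(n)}$ be uniform on $\{\pm e_1,\dots,\pm e_d\}\subset\R^d$, where $d=n^3$. There are functions $h_n:\R^d\to[0,1]$, each in $C^{2,\Lip}$, with $\sup_n\|h_n\|_{j,\omega}<\infty$ and the following property. For samples of size $n$ from $(\mathrm S_j)$ with $Q=Q^{(n)}$, we have $\sqrt n\,|R_j(h_n)|\to\infty$ in probability.
\end{lemm}

\begin{lemm}\label{L5}
For each integer $r\ge1$ there are $c_1,\dots,c_d\in\mathbb F_2^{10r}$, where $d=100r$, such that
\begin{itemize}
\item[(i)] for every $z\ne0$, we have $c_i\cdot z=1$ for at least $d/4$ indices $i$;
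\item[(ii)] the vector $(1,0,\dots,0)$ is not in the span of any $r$ of the $c_i$.
\end{itemize}
\end{lemm}

\subsection{Proof of Theorem \ref{T1}}

\subsubsection*{The expansion under a fixed alternative}

We first assume only $\Phi\in C^{2,\omega}$, because the resulting bounds are also needed for Theorem \ref{T3}. Constants $C$ depend only on $M$ and an upper bound for $\E\|Y_1\|^4$. Put
\[
W=\sum_{i\ge2}w_iY_i,\qquad J_n=n\E^*[\Phi(W+w_1Y_1)-\Phi(W)].
\]
Since $\E w_1=n^{-1}$ and $\E w_1^2=n^{-1}+n^{-2}$, Taylor's formula gives $\|J_n\|\le M(\|Y_1\|+\|Y_1\|^2)$. By (F4) and symmetry,
\begin{equation}\label{var}
\Var T(Y)\le n^{-1}\E\|J_n\|^2\le C/n .
\end{equation}

For the bias we use Lindeberg's replacement method. Put
\[
\rho_i=(1-i/n)^{1/2},\qquad V_i=\sum_{l<i}w_lY_l,\qquad\xi_i=(g_i+n^{-1/2})Y_i .
\]
With an independent $G\sim N_0$, telescoping gives
\[
\E T(Y)-\mu(N_0)=\sum_{i=1}^nb_i,\qquad
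b_i=\E\big[\Phi_{\rho_i}(V_i+n^{-1/2}\xi_i)-\Phi_{\rho_i}(V_i+n^{-1/2}G)\big].
\]
The variable $\xi_i$ is independent of $V_i$, is centered, and has covariance $(1+1/n)\Sigma_0$. Expand both terms of $b_i$ to second order around $V_i$. The expectations of the two Taylor polynomials differ by at most $Cn^{-2}$. By \eqref{mod}, the remainder at an increment $n^{-1/2}\xi$ is at most $Mn^{-1}\omega(n^{-1/2})\|\xi\|^2(1+\|\xi\|)$. Hence
\begin{equation}\label{bias}
\|b_i\|\le Cn^{-1}\omega(n^{-1/2}),\qquad\|\E T(Y)-\mu(N_0)\|\le C\omega(n^{-1/2}).
\end{equation}

Now let $\Phi\in C^{2,\Lip}$. Fix $\epsilon>0$ and any sequence of indices $i=i_n\le(1-\epsilon)n$. Then $\rho_i\in[\sqrt\epsilon,1]$, and $V_i$ and $\xi_i$ are tight by (F1). So \eqref{tay} applies to both terms of $b_i$. The cubic term has expectation zero for $G$. For $\xi_i$ it has expectation $O(n^{-2})$, because $\E(g_i+n^{-1/2})^3=O(n^{-1/2})$. It follows that
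\[
\max_{i\le(1-\epsilon)n}\|b_i\|=o(n^{-3/2}).
\]
Applying \eqref{bias} to the remaining indices gives $\limsup_n\sqrt n\,\|\E T(Y)-\mu(N_0)\|\le C\epsilon$. The bias is therefore $o(n^{-1/2})$.

A second-order expansion also gives
\[
J_n=\E^*D\Phi(W)[Y_1]+\tfrac12\E^*D^2\Phi(W)[Y_1,Y_1]+o(1).
\]
As in (F2), the conditional law of $W$ converges weakly to $N_0$ almost surely. Thus $J_n\to AY_1+\frac12B[Y_1,Y_1]$ almost surely, and in $L^2$ by domination. By (F4),
\[
\Var\Big(T(Y)-\frac1n\sum_iL(Y_i)\Big)\le\frac1n\E\big\|J_n-AY_1-\tfrac12B[Y_1,Y_1]\big\|^2=o(1/n).
\]
Since $\E L(Y_1)=0$, this, the bias estimate and \eqref{TN} prove \eqref{lin} for $j=2$.

\subsubsection*{The expansion under the null hypothesis}

Let $\rho$ be the Euclidean norm of $a=(a_i)$, and put $u=a/\rho$. Primes denote independent copies. We can write $n\rho^2=1+\|z\|^2$ and $n\ip{a,a'}=1+\ip{z,z'}$, where $z,z'$ are independent standard normal vectors in $\R^{n-1}$. Hence $\E\rho^2=1$, every fixed negative moment of $\rho$ tends to $1$, and
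\begin{equation}\label{rho}
\E(\rho-1)^2\le\E(\rho^2-1)^2\le\frac2n,\qquad
\E(\rho-1)=-\tfrac12\E(\rho-1)^2,\qquad
\E|\ip{u,u'}|^3=O(n^{-3/2}).
\end{equation}
Write $\mu(\hN)=T_1+T_2$, where
\[
T_1=\E^*\Phi(u\cdot Y),\qquad T_2=\E^*\Psi_\rho(u\cdot Y),\qquad\Psi_\rho(x)=\Phi(\rho x)-\Phi(x).
\]
By (F3),
\[
\E\Big\|T_1-\mu(N_0)-\frac1n\sum_iL(Y_i)\Big\|^2
=\sum_{q\ge1}\Big\|\E u^{\otimes q}-\frac{1_{\{q\le2\}}}n\sum_ie_i^{\otimes q}\Big\|^2\,\|\Phi^{(q)}\|_{L^2}^2 .
\]
The $u_i$ are exchangeable, with $\sum_iu_i=1/\rho$ and $\sum_iu_i^2=1$. The coefficients for $q=1$ and $q=2$ therefore equal
\[
\frac{(\E\rho^{-1}-1)^2}{n}\qquad\text{and}\qquad\frac{(\E\rho^{-2}-1)^2}{n(n-1)} .
\]
For $q\ge3$ the coefficient is $\E\ip{u,u'}^q\le\E|\ip{u,u'}|^3$. The whole sum is thus $o(1/n)$.

Next, $\|\Psi_\rho\|_{L^2}^2\le M^2(\rho-1)^2\tr\Sigma_0$. So \eqref{meh} and \eqref{rho} give $\Var T_2=o(1/n)$. Finally, $\E T_2=\E\psi(\rho)-\psi(1)$, where $\psi(t)=\E\Phi(tG)$ is Lipschitz. For $t>1/\sqrt2$,
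\[
\psi(t)=\E\,\Phi_{1/\sqrt2}\big((t^2-1/2)^{1/2}G\big).
\]
By Lemma \ref{L1} and dominated convergence, $\psi$ is differentiable at $1$. Hence
\[
\psi(t)-\psi(1)=(t-1)\big(\psi'(1)+e(t)\big),
\]
where $e$ is bounded and $e(t)\to0$ as $t\to1$. By \eqref{rho} and the Cauchy--Schwarz inequality, $\E T_2=o(n^{-1/2})$. This proves \eqref{lin} for $j=0$.

\subsubsection*{The expansion under local alternatives}

Take independent $X_i\sim Q$ and $G_i\sim N_0$. Take an independent set $\cI\subset\{1,\dots,n\}$ that contains each index independently with probability $n^{-1/2}$. Put $Y_i=X_i$ for $i\in\cI$ and $Y_i=G_i$ otherwise. The null case and \eqref{TN} give
\[
T(G)=\mu(N_0)+\frac1n\sum_iL(G_i)+o_p(n^{-1/2}).
\]
By Lemma \ref{L2}, $n^{-1}\sum_{i\in\cI}(L(X_i)-L(G_i))$ is centered and has variance $O(n^{-3/2})$. It therefore suffices to prove $T(Y)-T(G)=o_p(n^{-1/2})$. We may discard the event $|\cI|>n/2$.

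Put
\[
U=\sum_{i\in\cI}w_iX_i,\qquad\widetilde U=\sum_{i\in\cI}w_iG_i,\qquad F(x)=\E^*[\Phi(x+U)-\Phi(x+\widetilde U)].
\]
We have $\E^*U=O_p(n^{-3/4})$ and $\E\|U\|^2=O(n^{-1/2})$, and likewise for $\widetilde U$. Since $D\Phi$ is bounded and Lipschitz, $\sup_x\|F(x)\|=O_p(n^{-1/2})$.

Now write $(w_i)_{i\notin\cI}=\rho u$ with $u$ a unit vector, and let $u'$ be a conditionally independent copy of $u$ given $\cI$. Then $\rho\to1$ and $\ip{u,u'}\to0$ in probability, and
\[
T(Y)-T(G)=\E^*F\Big(\rho\sum_{i\notin\cI}u_iG_i\Big).
\]
Condition on $\cI$ and $(X_i,G_i)_{i\in\cI}$. By \eqref{meh}, the conditional variance is $o_p(1/n)$. The conditional mean is $\E^*[\Phi_\rho(U)-\Phi_\rho(\widetilde U)]$.

The variable $\xi_n=n^{1/4}U$ is a sum of independent centered terms. Its covariance is $(1+1/n)\Sigma_0$, and the fourth moments of its terms add up to $O(n^{-1/2})$. It is therefore tight and has bounded fourth moment. Apply \eqref{tay} with $V_n=0$ and $\varepsilon_n=n^{-1/4}$. Since $\rho\to1$, the joint continuity in Lemma \ref{L1} and uniform integrability also give $D^2\Phi_\rho(0)[\xi_n,\xi_n]-B[\xi_n,\xi_n]\to0$ in $L^1$. Thus
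\[
\E^*\Phi_\rho(U)=\E^*\Phi_\rho(0)+\E^*D\Phi_\rho(0)[U]+\tfrac12\E^*B[U,U]+o_p(n^{-1/2}).
\]
Under $\E^*$, the variables $\rho$ and $U$ are independent, so the linear term is $O_p(n^{-3/4})$. By the law of large numbers and Lemma \ref{L2},
\[
\sqrt n\,\E^*B[U,U]=\frac1{\sqrt n}\sum_{i\in\cI}B[X_i,X_i]+\sqrt n\,B[\E^*U,\E^*U]\to\E B[G,G]
\]
in probability. The same statements hold for $\widetilde U$, with the same limit. The conditional mean is therefore $o_p(n^{-1/2})$, which proves \eqref{lin} for $j=1$.

\subsubsection*{The limit distributions}

By \eqref{lin}, $\mu(\hP)-\mu(\hN)=n^{-1}\sum_if(Y_i)+o_p(n^{-1/2})$. For $j=0$, apply the central limit theorem in $H(k)$. For $j=1$, use in addition that $n^{-1/2}\sum_{i\in\cI}(f(X_i)-f(G_i))\to\eta$ in probability. For $j=2$, expanding the squared norm gives
\[
\sqrt n(\hD^2-\Delta^2)=\frac2{\sqrt n}\sum_i\ip{f(Y_i)-\eta,\eta}+o_p(1),
\]
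and the scalar central limit theorem applies.\qed

\subsection{Proof of Theorem \ref{T2}}

We choose integers $1=n_0<n_1<n_2<\cdots$ inductively, and identify $\cH$ with $\R\oplus\bigoplus_{l\ge1}\R^{n_l^3}$. Write $x=(x_0,x^{(1)},x^{(2)},\dots)$. Under $Q$, let the components be independent, with $x_0$ a random sign and $2^lx^{(l)}\sim Q^{(n_l)}$. Then $\|x\|^2=4/3$ almost surely. With $h_n$ from Lemma \ref{L4}, put
\[
h(x)=\cos(\pi x_0)+\sum_{l\ge1}\epsilon_l\,h_{n_l}(2^lx^{(l)}),\qquad\epsilon_l=16^{-l}/n_{l-1}.
\]
By \eqref{mod}, the $l$th term has $C^{j,\omega}$ norm at most $C8^l\epsilon_l\le C2^{-l}$. So $h\in C^{j,\omega}$ for every choice of the $n_l$.

Fitting a normal distribution commutes with bounded linear maps. Hence the contribution of each term to $R_j(h)$ depends only on the corresponding component of the data.

Suppose that $n_1,\dots,n_{l-1}$ have been chosen. The terms before the $l$th form a fixed $C^{2,\Lip}$ function on a fixed space. By Theorem \ref{T1}, applied with this function as feature map, they contribute $O_p(n^{-1/2})$ to $R_j(h)$. The number $\epsilon_l$ is also fixed. By Lemma \ref{L4}, we can choose $n_l$ so large that, at sample size $n_l$, the terms up to the $l$th together contribute at least $l/\sqrt{n_l}$ in absolute value, with probability at least $1-1/l$.

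Whatever the later choices are, the remaining terms add up to a function with values in $[0,1/n_l]$. They contribute at most $2/n_l$. Thus $\sqrt n\,|R_j(h)|\to\infty$ in probability along $n=n_l$.

For $j=0,1$, the theorem now follows from \eqref{split}. For $j=2$, \eqref{split} gives
\[
\hD^2-\Delta^2=(\hD_\sigma^2-\Delta_\sigma^2)+\big(\widehat\delta(h)+\delta(h)\big)R_2(h).
\]
The first term is $O_p(n^{-1/2})$ by Theorem \ref{T1}. By (F2), $\widehat\delta(h)\to\delta(h)$ almost surely. Since $\delta(h)\ge1+e^{-\pi^2/2}-\sum_l\epsilon_l>1/2$, the theorem follows in this case too.\qed

\subsection{Proof of Theorem \ref{T3}}

Part (a) follows from \eqref{TN}, \eqref{var}, \eqref{bias}, the bound $n^{-1/2}\le\omega(n^{-1/2})$, and
\[
|\hD^2-\Delta^2|\le4M\big(\|\mu(\hP)-\mu(P)\|+\|\mu(\hN)-\mu(N_0)\|\big),\qquad
\E\|\mu(\hP)-\mu(P)\|\le\frac M{\sqrt n}.
\]

For part (b), we split one bit into $100r$ shares so that any $r$ shares carry no information about it. An observation from $P$ will reveal one share, whereas a draw from $N_0$ will reveal all of them.

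\medskip\noindent\emph{The distributions.}
For $r=1,2,4,8,\dots$, put $d=100r$ and let $\cH_r$ be the Euclidean space with coordinates indexed by $\{1,\dots,d\}\times\mathbb F_2$. Identify $\cH$ with $\R e_0\oplus\bigoplus_r\cH_r$, and let $x^{(r)}$ be the component of $x$ in $\cH_r$. Take $c_1,\dots,c_d$ from Lemma \ref{L5}. For $z\in\mathbb F_2^{10r}$ put
\[
\Gamma_z=\{(i,c_i\cdot z):1\le i\le d\}.
\]
Let $P_z\in\mathcal P$ be the law of $\varepsilon e_0+\varepsilon'e_{(J,c_J\cdot z)}$. Here $\varepsilon,\varepsilon'$ are random signs and $J$ is uniform on $\{1,\dots,d\}$, all independent. Let $N_z$ be the normal distribution with the same mean and covariance. Under $N_z$ the coordinates are independent and centered. The variance is $1$ for $x_0$, it is $1/d$ on $\Gamma_z$, and it is $0$ elsewhere.

Let $n\le r$. We claim that the uniform mixtures of $P_z^{\otimes n}$ over $\{z_1=0\}$ and over $\{z_1=1\}$ are equal. Condition on the signs and on the sampled indices $J_1,\dots,J_n$, which are independent of $z$. By Lemma \ref{L5}(ii), there is $z^*$ with $z_1^*=1$ and $c_{J_i}\cdot z^*=0$ for all $i\le n$. The map $z\mapsto z+z^*$ is a bijection between the two sets and leaves the sample unchanged. This proves the claim.

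\medskip\noindent\emph{The kernel.}
Fix a smooth $\beta:\R\to[0,1]$ with $\beta(0)=0$ and $\beta(t)=1$ for $|t|\ge1/200$. On $\cH_r$ define
\[
q_z(x)=\frac1d\sum_\alpha\big(\beta(\sqrt d\,x_\alpha)-1_{\{\alpha\in\Gamma_z\}}\big)^2,\qquad
F_r=\sum_{z:\,z_1=1}\chi(q_z).
\]
For $z\ne z'$, Lemma \ref{L5}(i) gives $|\Gamma_z\setminus\Gamma_{z'}|\ge d/4$. By the triangle inequality,
\[
\sqrt{q_z}+\sqrt{q_{z'}}\ge\big(|\Gamma_z\,\triangle\,\Gamma_{z'}|/d\big)^{1/2}\ge1/\sqrt2>2/\sqrt{10}.
\]
The summands of $F_r$ therefore have disjoint supports. Lemma \ref{L3}, with $b=d$, now gives $\|\omega(r^{-1/2})F_r\|_{2,\omega}\le C$ uniformly in $r$.

Also $\sqrt{q_z(x)}\ge1-\|\beta'\|_\infty\|x\|$, so $F_r$ vanishes on a ball about the origin whose radius does not depend on $r$. Consequently
\[
S(x)=\sum_r\omega(r^{-1/2})F_r(x^{(r)})
\]
is a locally finite sum. Its Hessian is block diagonal, and the norm of a block-diagonal operator is the supremum of the norms of its blocks. Hence
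\[
\|D^2S(x)\|\le C,\qquad\|D^2S(x)-D^2S(y)\|\le C\omega(\|x-y\|).
\]
Since $S$ and $DS$ vanish at $0$, both are bounded and Lipschitz on bounded sets. By the product rule,
\[
h(x)=\cos(\pi x_0)+\chi(\|x\|^2/400)\,S(x)
\]
belongs to $C^{2,\omega}$. We use the kernel \eqref{kh} with this $h$.

\medskip\noindent\emph{The gap.}
Given $n$, take the power of two $r$ with $n\le r<2n$. The corresponding $P_z$ are supported in a subspace of dimension $200r+1<400n$. They are images of one another under orthogonal maps, so $\Delta_\sigma^2(P_z)$ does not depend on $z$.

A point in the support of $P_z$ has only one nonzero coordinate in $\cH_r$. At such a point $q_{z'}\ge1-1/d$ for all $z'$, so $S=0$. Thus
\[
\int h\,d(N_z-P_z)=1+e^{-\pi^2/2}+s_z,\qquad s_z=\int\chi(\|x\|^2/400)\,S(x)\,dN_z .
\]
If $z_1=0$, then $N_z$-almost surely $q_{z'}\ge1/4$ for every $z'$ with $z_1'=1$. Hence $s_z=0$.

If $z_1=1$, then $\int q_z\,dN_z\le\mathbb P(|g_1|<1/200)\le1/200$ and $\int\|x\|^2dN_z=2$. By Markov's inequality, the event $\{q_z\le1/20,\ \|x\|^2\le20\}$ has probability at least $4/5$. Hence $s_z\ge\frac45\omega(r^{-1/2})$.

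By \eqref{split}, $\Delta^2(P_z)$ has a common value $\theta_0$ when $z_1=0$. When $z_1=1$, \eqref{mod} gives
\[
\Delta^2(P_z)-\theta_0\ge2s_z\ge\frac8{5\sqrt2}\,\omega(n^{-1/2})\ge\omega(n^{-1/2}).
\]
The event $\{\widehat\theta\ge\theta_0+\frac12\omega(n^{-1/2})\}$ has the same probability under the two mixtures. If this probability is at least $1/2$, the asserted inequality holds for some $z$ with $z_1=0$. Otherwise it holds for some $z$ with $z_1=1$.\qed

\subsection{Proof of Lemma \ref{L1}}

Let $\mathcal V$ be the linear span of the eigenvectors of $\Sigma_0$, which is dense. Let $\mathbf v=(v_1,\dots,v_j)\in\cH^j$ and $v\in\mathcal V$. The Cameron--Martin formula gives
\[
\frac d{dt}\Big|_{t=0}D^j\Phi_\rho(x+tv)[\mathbf v]
=\rho^{-1}\E\big[D^j\Phi(x+\rho G)[\mathbf v]\,\ip{\Sigma_0^{-1}v,G}\big].
\]
The right side is linear in $v$ and continuous in $(\rho,x,\mathbf v)$. The left side has norm at most $M\|v\|\prod_i\|v_i\|$, because $D^j\Phi_\rho$ is $M$-Lipschitz. The expression therefore extends to all $v\in\cH$, with the same bound, as a locally uniform limit. The extension is jointly continuous. The identity
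\[
D^j\Phi_\rho(x+v)[\mathbf v]-D^j\Phi_\rho(x)[\mathbf v]=\int_0^1D^{j+1}\Phi_\rho(x+tv)[\mathbf v,v]\,dt
\]
passes from $\mathcal V$ to $\cH$, so the extension is the directional derivative.

The remainder in \eqref{tay} equals $\varepsilon_n^{j+1}$ times
\[
\int_0^1\frac{(1-t)^j}{j!}\big(D^{j+1}\Phi_{\rho_n}(V_n+t\varepsilon_n\xi_n)-D^{j+1}\Phi_{\rho_n}(V_n)\big)[\xi_n,\dots,\xi_n]\,dt .
\]
This tends to zero in probability, by tightness and uniform continuity on compact sets. Its norm is at most $2M\|\xi_n\|^{j+1}$, which is uniformly integrable because $j+1<4$.\qed

\subsection{Proof of Lemma \ref{L2}}\label{pL2}

Take $v\in\mathcal V$ with $\ip{\Sigma_0^{-1}v,v}=1$. For $F\in L^2(N_0;H(k))$, the Cameron--Martin formula gives
\[
\frac{d^p}{dt^p}\Big|_{t=0}\E F(tv+G)=\E\big[F(G)\,\mathrm{He}_p(\ip{\Sigma_0^{-1}v,G})\big],
\]
where $\mathrm{He}_p$ is the $p$th Hermite polynomial. As $v$ varies, these quantities determine $F^{(p)}$.

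Let $\widetilde L$ be the polynomial in the statement. Then $\E\widetilde L(tv+G)=tAv+\frac12t^2B[v,v]$. Its derivatives at $0$ of orders $1$ and $2$ agree with those of $\Phi_1(tv)$, and those of all other orders vanish. Hence $\widetilde L=\Phi^{(1)}+\Phi^{(2)}=L$. The second identity holds because the expectation of a bounded quadratic form depends only on the second-moment operator.\qed

\medskip
The same criterion identifies our $f$ with that of \cite{MN}. Suppose that $\mu(N(\cdot,\cdot))$ has Fr\'echet derivative $\Lambda$ at $(0,\Sigma_0)$, and put $\widetilde L(x)=\Lambda(x,x^{\otimes2}-\Sigma_0)$. Then $\E\widetilde L(tv+G)=t\Lambda(v,0)+t^2\Lambda(0,v^{\otimes2})$. By the heat equation, its first two derivatives at $0$ are those of $\Phi_1(tv)$. So again $\widetilde L=L$.

\subsection{Proof of Lemma \ref{L3}}

(a) We have $\|Dq\|^2=4b^{-1}\sum_i(\zeta_i\zeta_i')^2(\sqrt b\,x_i)\le4C_0^2q$. The forms $D^2q$ and $D^3q$ are diagonal, with entries $(\zeta_i^2)''(\sqrt b\,x_i)$ and $\sqrt b\,(\zeta_i^2)'''(\sqrt b\,x_i)$. Their norms are therefore at most $C$ and $C\sqrt b$. Since $q\le1/10$ on the support of $F$, the chain rule gives the claim.

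(b) For $\|x-y\|=t$ we have $\|D^jF(x)-D^jF(y)\|\le2C\min(1,t/\tau)$. By \eqref{mod}, $\omega(\tau)\min(1,t/\tau)\le\omega(t)$.\qed

\subsection{Proof of Lemma \ref{L4}}

Here $N_0=N(0,I_d/d)$. Put $W=\sum_ia_iY_i$. In each case we construct $F:\R^d\to[0,1]$, with bounded derivatives up to order three, such that
\begin{equation}\label{goal}
\int F\,dN_0\to1,\qquad\int F\,dQ^{(n)}\to1,\qquad\E F(W)\to0 .
\end{equation}
Since $\E F(W)=\E\int F\,d\hN$, this implies $R_j(F)\to-1$ in probability. We then take $h_n=\lambda_nF$, where $\lambda_n\le1$ and $\sqrt n\,\lambda_n\to\infty$.

\medskip\noindent\emph{The case $j=0$.}
Put $\gamma_n=(\sqrt n\,\omega(n^{-1/2}))^{-1/2}$. Then $n^{-1/4}\le\gamma_n\le1$ and $\gamma_n\to0$. Let
\[
\tau=\gamma_n/\sqrt n,\qquad F(x)=\chi\big((\|x\|^2-1)/\tau\big),\qquad\lambda_n=\omega(\tau).
\]
We have $\|DF\|\le C/\tau$, so $\|h_n\|_{0,\omega}$ is bounded by Lemma \ref{L3}(b). By \eqref{mod}, $\sqrt n\,\lambda_n\ge1/\gamma_n\to\infty$.

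For $G\sim N_0$ we have $\|G\|^2-1=O_p(n^{-3/2})=o_p(\tau)$, and $Q^{(n)}$ is supported on the unit sphere. This gives the first two limits in \eqref{goal}. The vector $W$ has the law of $\rho G$, where $n\rho^2\sim1+\chi^2_{n-1}$ is independent of $G$. Thus $\sqrt n(\|W\|^2-1)\xrightarrow{\mathcal D}N(0,2)$, and the third limit follows from $\gamma_n\to0$.

\medskip\noindent\emph{The cases $j=1,2$.}
Let $b=n^{j/2}$, the expected number of observations drawn from $Q^{(n)}$. Fix a smooth even function $\zeta$, with compact support not containing $0$, such that $\E\zeta(g_1)^2=1$. Put
\[
q(x)=\frac1b\sum_{i=1}^d\zeta(\sqrt n\,x_i)^2,\qquad F=\chi(q).
\]
For $j=2$, take $\tau=n^{-1/2}$ and $\lambda_n=\omega(\tau)$. Both parts of Lemma \ref{L3} apply directly. For $j=1$, take $\tau=n^{-1/4}$ and $\lambda_n=\tau\omega(\tau)$. Lemma \ref{L3}(a) applies to $x\mapsto F(\tau x)$, and so Lemma \ref{L3}(b) applies to $\tau F$. In both cases $\|h_n\|_{j,\omega}$ is bounded and $\sqrt n\,\lambda_n=\omega(\tau)/\tau\to\infty$.

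For $G\sim N_0$ we have $\sqrt n\max_i|G_i|=O_p(\sqrt{n\log d/d})=o_p(1)$. Hence $q(G)=0$ with probability tending to one. Also $q(\pm e_i)=0$ for large $n$. This gives the first two limits in \eqref{goal}.

Let $\cI$ index the observations drawn from $Q^{(n)}$, so that $|\cI|/b\to1$ in probability. Since $n^2/d\to0$, these observations lie on distinct coordinate axes with probability tending to one. Given $\cI$ and $g$, the other observations contribute to $W$ a centered normal vector with covariance at most $(\sum_ia_i^2)I_d/d$. Its largest coordinate in absolute value is $o_p(n^{-1/2})$.

Therefore, up to errors that are uniformly $o_p(1)$, the coordinates of $\sqrt n\,W$ are the numbers $\pm g_i$ for $i\in\cI$, and zeros. The function $\zeta^2$ is even and Lipschitz, and it vanishes near $0$. So
\[
q(W)=\frac1b\sum_{i\in\cI}\zeta(g_i)^2+o_p(1)\to1
\]
in probability. This gives the third limit.\qed

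\subsection{Proof of Lemma \ref{L5}}

We use the Gilbert--Varshamov argument and choose the $c_i$ independently and uniformly. By Hoeffding's inequality and a union bound over $z$, (i) fails with probability at most $2^{10r}e^{-d/8}<0.01$. Every nonempty sum of distinct $c_i$ is uniform, so (ii) fails with probability at most
\[
2^{-10r}\sum_{i=1}^r\binom di\le(100e/1024)^r<0.27 .
\]
Hence some choice satisfies both.\qed

\subsection{Proof of Proposition \ref{P1}}

The feature map $x\mapsto e^{-\sigma\|x\|^2}\big((2\sigma)^{q/2}x^{\otimes q}/\sqrt{q!}\big)_{q\ge0}$ is analytic. Translations act isometrically on $H(k_\sigma)$, so the norms of its derivatives do not depend on $x$.

By Proposition 4.2 of \cite{KC}, $\|\mu(N(m,\Sigma))\|^2=\det(I+4\sigma\Sigma)^{-1/2}$. Let $\Pi_d$ be an orthogonal projection of rank $d$, and put $\Sigma_d=\Sigma_0+\Pi_d/d$. Then $\|\Sigma_d-\Sigma_0\|_{HS}=d^{-1/2}\to0$. Since $\det(I+K)\ge1+\tr K$ for every positive trace-class operator $K$,
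\[
\frac{\det(I+4\sigma\Sigma_d)}{\det(I+4\sigma\Sigma_0)}
\ge1+\frac{4\sigma}d\tr\big[(I+4\sigma\Sigma_0)^{-1}\Pi_d\big]
\ge1+\frac{4\sigma}{1+4\sigma\|\Sigma_0\|}.
\]
So $\mu(N(m_0,\Sigma_d))$ does not converge to $\mu(N_0)$.\qed

\subsection{Proof of Proposition \ref{P2}}

Let $t=(t_i)$ be a sequence of independent Student variables with $2\nu$ degrees of freedom, so that $\E t_1^2<\infty$. For $x\in\ell^2$, the series $\ip{t,x}=\sum_it_ix_i$ converges in $L^2$. The map $x\mapsto e^{\mathrm i\ip{t,x}}\in L^2$ is a bounded Lipschitz feature map of $k$.

Restrict the function $\mu(P)$ to the span of $e_1,\dots,e_d$. The result is the convolution of $\kappa_\nu^{\otimes d}$ with the projection onto $\R^d$ of the measure $\prod_{i>d}\kappa_\nu(x_i)\,P(dx)$. Since $\kappa_\nu$ is integrable and its Fourier transform has no zeros, $\mu(P)$ determines this projection. The weights tend to $1$ boundedly as $d\to\infty$. Hence $\mu(P)$ determines all finite-dimensional marginals of $P$, and $k$ is characteristic.

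We have $p_i\le1/i$, and $\sum_{i>n^2}p_i$ is of order $1/\log n$. The expected number of pairs of observations that lie on a common axis $i>n^2$ is at most $n\sum_{i>n^2}p_i^2\le1/n$. So, with probability tending to one, the sample contains one of $\pm e_1$, and it contains one of $\pm e_i$ for each $i$ in a set $\mathcal S\subset(n^2,\infty)$ with
\[
c_1\sqrt n/\log n\le|\mathcal S|\le2\sqrt n .
\]
Fix such a sample. In the feature space above, $|\mu(N_0)(t)|=e^{-s(t)/2}$ and $|\mu(\hN)(t)|=e^{-\widehat s(t)/2}$. Here $s(t)=\sum_ip_it_i^2$, and $\widehat s(t)$ is the empirical variance of the numbers $\ip{t,Y_l}$.

Put $K_0=4\E t_1^2$ and $K^2=8(K_0+2)$. For $i\in\mathcal S$, let $E_i$ be the event that
\[
K\sqrt n\le|t_i|\le2K\sqrt n,\qquad
\max_{l\in\mathcal S\setminus\{i\}}|t_l|<K\sqrt n,\qquad
\sum_{l\ne i}p_lt_l^2\le K_0 .
\]
These events are disjoint. The first condition has probability of order $n^{-\nu}$ and is independent of the other two. By Markov's inequality, those two hold together with probability at least $3/4-o(1)$. Hence $\bigcup_iE_i$ has probability at least $c_2n^{1/2-\nu}/\log n$.

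On $E_i$ we have $|t_1|\le(K_0/p_1)^{1/2}$. For large $n$ it follows that
\[
s(t)\le K_0+1,\qquad\widehat s(t)\ge\frac{(|t_i|-|t_1|)^2}{2n}\ge\frac{K^2}8=K_0+2 .
\]
So $|\mu(\hN)(t)-\mu(N_0)(t)|$ is bounded below by a positive constant on $\bigcup_iE_i$, and
\[
\|\mu(\hN)-\mu(N_0)\|^2\ge c_3\,n^{1/2-\nu}/\log n .
\]
Under $(\mathrm S_1)$ we have $\|\mu(\hP)-\mu(N_0)\|^2=O_p(1/n)$, which is of smaller order because $\nu<3/2$. The triangle inequality completes the proof.\qed

\end{document}
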